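# SELF-INTERFERENCE AS MEMORY: SUM SECRECY RATES OF FULL-DUPLEX TWO-WAY RELAYS WITHOUT ZERO FORCING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider two users who exchange secret messages through a full-duplex relay that applies one fixed amplify-and-forward (AF) matrix and adds artificial noise. Existing sum secrecy rate designs zero-force the relay's self-interference (SI). We ask what is gained by dropping this constraint, assuming white Gaussian inputs and a known linear loop.

First, we find all limits of the relay's closed-loop response, at bounded power, as the SI grows. They are exactly the stable rational filters that obey a two-sided nulling condition and a degree bound set by the rank $r$ of the SI channel. A strong loop therefore acts as memory. Second, this memory can lift the sum secrecy rate above that of the same relay with no SI at all. The gain never exceeds $2/e$ nats, and this constant is sharp over all channels and array sizes. Third, for fixed user links and a growing array, the best rate over SI channels of rank at most $r$ tends to the concave envelope of the SI-free rate–power curve. Wherever the envelope lies above the curve, the remaining gap is $e^{-\Theta(\sqrt r)}$.

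***Index Terms***— physical-layer security, full-duplex relay, self-interference, state-space realization, rational approximation

## 1. INTRODUCTION

A full-duplex (FD) relay hears its own transmission, and an AF relay sends this self-interference (SI) around a feedback loop. Multiantenna designs commonly break the loop by zero forcing (ZF). Li and Han [1] maximize the sum secrecy rate of an FD two-way relay with artificial noise (AN), nulling the SI on either the receive side or the transmit side. The rank-two extension [2] also nulls the SI. A two-sided ZF condition is used in [3–5], and the SI-free relay serves as an upper benchmark in [4].

Other works keep the loop or its delay. Recirculated SI has been treated as a disturbance [6], as intersymbol interference [7], and as a source of space-time coding [8]. The processing delay of a single-antenna relay is used for secrecy in [9]. Closest to our question, Xu, Duan and Zhang [10] showed that the loop does not affect the optimal one-way rate when the relay may apply an arbitrary filter. That feedback can sharpen a frequency response goes back to Armstrong's regenerative receiver.

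In this work, we keep the memoryless relay of [1] and delete its ZF constraint. We ask which responses become available and how much rate they add. To our knowledge, the works above answer neither question. We obtain three results.

1) For an SI channel of any size and rank, we characterize the limiting responses and the limiting optimal rate under strong SI (Theorem 1).

2) SI adds at most $2/e$ nats, about $1.06$ bits, to the SI-free optimum. Under strong SI, two-sided ZF loses at most the same amount. Both constants are sharp when the array size is unrestricted (Theorem 3).

3) A strong loop of large rank convexifies the rate–power curve of ZF designs that share their nulls (Theorem 2). For fixed user links at which convexification helps, the smallest gap to the SI-free envelope over loops of rank at most $r$ is $e^{-\Theta(\sqrt r)}$ (Theorem 4).

The rate results concern the objective of [1] with white Gaussian inputs, and are not claims about secrecy capacity. Convexifying AF rates by switching in time is a known idea [11]. Here the relay is time invariant.

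## 2. SYSTEM MODEL AND PROBLEM FORMULATION

The network is that of [1]. The relay has $N$ transmit and $M$ receive antennas, and we allow $M=N$. Alice, Bob and Eve each receive on one antenna, and there are no direct links. After normalization,

$$y_R(t)=a\,x_A(t)+b\,x_B(t)+Hx_R(t)+n_R(t),\qquad x_R(t)=Wy_R(t-\tau)+z(t),$$

and node $i\in\{A,B,E\}$ observes $h_i^{\mathsf H}x_R(t)+n_i(t)$. The delay $\tau$ is a positive integer. The symbols and noises are independent, white and standard complex Gaussian. As in [1], the residual SI of Alice and Bob is included in their noise. The AN $z(t)$ is white with covariance $Q$, and all channels are known.

Write $Q=GG^{\mathsf H}$ with $G\in\mathbb C^{N\times N}$. The AN is then forwarded noise from $N$ dummy receive antennas. We pad $a$, $b$ and $H$ with $N$ zero rows and use the single variable $V=[W,\ G]$. Without SI, the relay power and the sum secrecy rate (in nats) of [1] are

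$$p(V)=\|V\|_F^2+\|Va\|^2+\|Vb\|^2,$$

$$\phi(V)=\log\Big(1+\frac{|h_A^{\mathsf H}Vb|^2}{1+\|h_A^{\mathsf H}V\|^2}\Big)+\log\Big(1+\frac{|h_B^{\mathsf H}Va|^2}{1+\|h_B^{\mathsf H}V\|^2}\Big)-\log\Big(1+\frac{|h_E^{\mathsf H}Va|^2+|h_E^{\mathsf H}Vb|^2}{1+\|h_E^{\mathsf H}V\|^2}\Big).$$

Now keep the loop, and let $\xi$ denote a delay of $\tau$ symbols. The relay maps its external input to $x_R$ through $\xi T(\xi)$, where

$$T(\xi)=(I-\xi VH)^{-1}V. \tag{1}$$

Let $\mathcal S(H)$ be the set of responses (1) for which $VH$ has spectral radius below one. Write $\langle\cdot\rangle$ for the mean over $|\xi|=1$. Alice and Bob subtract all echoes of their own symbols. By the spectral formula for Gaussian information rates [12], the relay power and the objective $R_A+R_B-R_E$ become

$$\|T\|_{\rm pw}^2\triangleq\langle p(T)\rangle,\qquad R_s(T)\triangleq\langle\phi(T)\rangle .$$

For a power budget $P>0$, the sum secrecy rate maximization (SSRM) problem without ZF is

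$$R_H(P)\triangleq\sup\{R_s(T): T\in\mathcal S(H),\ \|T\|_{\rm pw}^2\le P\}. \tag{2}$$

We compare it with two benchmarks:

$$R_0(P)=\max_{p(V)\le P}\phi(V),\qquad R_{\rm ZF}(P)=\max_{p(V)\le P,\ VHV=0}\phi(V).$$

The first is the SI-free optimum. The second uses two-sided ZF, under which $VH$ is nilpotent and $T\equiv V$. The constraints in [1] are the special cases $VH=0$ and $HV=0$.

**Claim 1** *Let $\kappa=2(\|h_A\|+\|h_B\|+\|h_E\|)$. The function $\phi$ is bounded, and*

$$|\phi(V)-\phi(V')|\le\kappa\sqrt{p(V-V')}, \tag{3}$$

$$\phi(V)\le\phi(\sqrt\theta\,V)+2\log(1/\theta),\qquad 0<\theta\le1. \tag{4}$$

*Proof.* Each fraction in $\phi$ is at most $\|a\|^2+\|b\|^2$. The term of node $i$ is a difference of two functions $\log(1+\|L(V)\|^2)$, with $L$ linear and $\|L(V)\|\le\|h_i\|\sqrt{p(V)}$. Since $\log(1+t^2)$ is 1-Lipschitz, (3) follows. Scaling $V$ by $\sqrt\theta$ multiplies each fraction by a factor in $[\theta,1]$, which gives (4). ∎

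By the Cauchy–Schwarz inequality, $R_s$ is $\kappa$-Lipschitz in the norm $\|\cdot\|_{\rm pw}$.

## 3. A STATE-SPACE APPROACH TO THE STRONG-SI LIMIT

SI is usually far stronger than the desired signals. We therefore fix $H$ of rank $r\ge1$ and study $\rho H$ as $\rho\to\infty$. One might expect only the constant ZF responses to survive. In fact, a whole class of filters does.

We use the following facts from realization theory [13]. Let $F(\xi)=\sum_{k\ge0}F_k\xi^k$ be a rational matrix, called *stable* if it has no pole in $|\xi|\le1$.

- The McMillan degree $\deg F$ is the rank of the block Hankel matrix $[F_{i+j-1}]_{i,j\ge1}$. It equals the least size of $A$ in a realization $F=D+\xi C(I-\xi A)^{-1}B$.
- A minimal realization is controllable and observable. If $F$ is stable, its $A$ has spectral radius below one.
- The degree is subadditive under products and under stacking of rows. A row of polynomials over a common denominator, all of degree at most $k$, has McMillan degree at most $k$.

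Let $\Pi_1=H^+H$ and $\Pi_2=HH^+$, where $^+$ is the pseudoinverse, and define

$$\hat T(\xi)=(I-\Pi_1+\xi\Pi_1)\,T(\xi)\,(I-\Pi_2+\xi\Pi_2).$$

Thus $\hat T$ has one extra delay on each transmit and receive direction that takes part in the loop. Define

$$\mathcal S_\infty=\{T\text{ stable rational}:\ T(\xi)HT(\xi')\equiv0,\ \ \deg\hat T\le r\},$$

where $\xi$ and $\xi'$ are independent variables.

**Theorem 1**

*(a) For every $T\in\mathcal S_\infty$ there are $T_\rho\in\mathcal S(\rho H)$ with $T_\rho-T=O(\rho^{-1/2})$ uniformly on the unit circle.*

*(b) Suppose $\rho_k\to\infty$, $T_k\in\mathcal S(\rho_kH)$ and $\|T_k\|_{\rm pw}^2\le P$. Then a subsequence converges, at all but at most $r$ points of the circle, to some $T\in\mathcal S_\infty$ with $\|T\|_{\rm pw}^2\le P$.*

*(c) The limit $R_\infty(P)\triangleq\lim_{\rho\to\infty}R_{\rho H}(P)$ exists, and*

$$R_\infty(P)=\max\{R_s(T):T\in\mathcal S_\infty,\ \|T\|_{\rm pw}^2\le P\}.$$

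The idea is to describe $\mathcal S(\rho H)$ by a single bilinear equation on a realization of $\hat T$, and then let that equation degenerate.

*Proof.* *Step 1: an exact parametrization.* By the singular value decomposition, $H=LJU^{\mathsf H}$. Here $J=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}$, $U$ is unitary, and $L$ is a unitary matrix times a positive diagonal one. The substitutions $V\mapsto U^{\mathsf H}VL$ and $T\mapsto U^{\mathsf H}TL$ turn $H$ into $J$ in both (1) and the definition of $\mathcal S_\infty$. They replace $\|\cdot\|_{\rm pw}$ by an equivalent norm. So we may take $H=J$.

Partition $V$ with $V_{11}$ of size $r\times r$. Put $A=\rho V_{11}$ and $\Phi=(I-\xi A)^{-1}$. The matrices $\rho VJ$ and $A$ have the same nonzero eigenvalues, and the response for the SI channel $\rho J$ is

$$T=\begin{pmatrix}\rho^{-1}\Phi A&\Phi V_{12}\\ V_{21}\Phi&V_{22}+\xi\rho V_{21}\Phi V_{12}\end{pmatrix}. \tag{5}$$

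Since $\xi\Phi A=\Phi-I$, this is equivalent to

$$\hat T+\frac{\xi}{\rho}J^{\mathsf T}=\begin{pmatrix}0&0\\0&D_{22}\end{pmatrix}+\xi\begin{pmatrix}C_1\\C_2\end{pmatrix}(I-\xi A)^{-1}\begin{pmatrix}B_1&B_2\end{pmatrix}, \tag{6}$$

with $B_1=I$, $B_2=\rho V_{12}$, $C_1=\rho^{-1}I$, $C_2=V_{21}$ and $D_{22}=V_{22}$.

Conversely, take any right side of (6) in which $A$ is $r\times r$ with spectral radius below one and

$$C_1B_1=\rho^{-1}I_r. \tag{7}$$

The change of state basis $(A,B,C)\mapsto(B_1^{-1}AB_1,\,B_1^{-1}B,\,CB_1)$ brings it to the form above, from which $V$ can be read off. Hence (6) and (7) describe $\mathcal S(\rho J)$ exactly.

*Step 2: proof of (a).* Take a minimal realization $(A,B,C,D)$ of $\hat T$. The matrix $D=\hat T(0)$ has the block form in (6). Since $\hat T_{11}=\xi^2T_{11}$, we have $C_1B_1=0$. The nulling condition gives $\hat T(\xi)J\hat T(\xi')\equiv0$, that is,

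$$CA^iB_1C_1A^jB=0\qquad\text{for all }i,j\ge0.$$

Observability and controllability now give $B_1C_1=0$. Pad the realization with zeros so that it has exactly $r$ states. Then $B_1$ and $C_1$ are square, and both of their products vanish.

We therefore have two orthogonal decompositions,

$$\mathbb C^r=\operatorname{ran}B_1^{\mathsf H}\oplus\operatorname{ran}C_1\oplus\mathcal U,\qquad \mathbb C^r=\operatorname{ran}B_1\oplus\operatorname{ran}C_1^{\mathsf H}\oplus\mathcal X,$$

with $\dim\mathcal U=\dim\mathcal X$. Let $Y$ map $\mathcal U$ isometrically onto $\mathcal X$ and vanish on $\mathcal U^\perp$. With $\epsilon=\rho^{-1/2}$, set

$$B_1'=B_1+\epsilon Y+\epsilon^2C_1^+,\qquad C_1'=C_1+\epsilon Y^{\mathsf H}+\epsilon^2B_1^+ .$$

Checking each summand of the first decomposition gives $C_1'B_1'=\epsilon^2I$. (This degeneration of matrix pairs is familiar in algebraic geometry [14].) By Step 1, the modified realization defines some $T_\rho\in\mathcal S(\rho J)$. Since $A$ is unchanged, $\hat T_\rho-\hat T=O(\epsilon)$ uniformly on the circle. There, $T$ and $\hat T$ differ by unitary factors, so (a) follows.

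*Step 3: proof of (b).* By (5), $T_k=F_k/d_k$, where $F_k$ is a polynomial matrix of degree at most $r$ and

$$d_k(\xi)=\det(I-\xi A_k)=\prod_{i=1}^r(1-\lambda_{k,i}\xi),\qquad|\lambda_{k,i}|<1 .$$

On the circle $|d_k|\le2^r$, so the power bound makes the coefficients of $F_k$ bounded. Along a subsequence, $F_k\to F$ and each $\lambda_{k,i}$ converges. Then $d_k\to d$, and $d$ has no zero in the open disc.

Put $T=F/d$. Then $T_k\to T$ locally uniformly in the open disc, and on the circle away from the zeros of $d$. Fatou's lemma gives $\|T\|_{\rm pw}^2\le P$, which excludes poles on the circle.

By (6), all Hankel minors of order $r+1$ of $\hat T_k+\xi J^{\mathsf T}/\rho_k$ vanish. The Taylor coefficients converge, so $\deg\hat T\le r$. Finally, the resolvent identity gives

$$T_k(\xi)-T_k(\xi')=\rho_k(\xi-\xi')\,T_k(\xi)JT_k(\xi').$$

Dividing by $\rho_k$ and passing to the limit in the open disc yields $T(\xi)JT(\xi')\equiv0$.

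*Step 4: proof of (c).* Apply (b) to nearly optimal responses along a sequence that attains $\limsup_\rho R_{\rho H}(P)$. Since $\phi$ is bounded, dominated convergence gives a feasible $T\in\mathcal S_\infty$ whose rate is this upper limit. Conversely, for any feasible $T\in\mathcal S_\infty$, apply (a) to $(1-\delta)T$ and let $\delta\downarrow0$. This gives $\liminf_\rho R_{\rho H}(P)\ge R_s(T)$. ∎

**Remark 1** Suppose $M>N$ and $H$ has full column rank, which is the main case of [1]. Then $\mathcal S_\infty$ contains every stable $T$ with $TH=0$ and $\deg(\xi T)\le N$. The relay can thus imitate any strictly causal filter of order $N$ acting on its SI-free inputs. Parts (a) and (b) do not involve $\phi$, so they also apply to other objectives.

## 4. THE RATE GAIN FROM SELF-INTERFERENCE

A filter can apply different designs in different parts of the band. This suggests the benchmark

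$$\bar R_{\rm ZF}(P)=\sup\big\{(1-\theta)\phi(V_1)+\theta\phi(V_2)\big\}, \tag{8}$$

taken over $\theta\in[0,1]$ and matrices satisfying

$$(1-\theta)p(V_1)+\theta p(V_2)\le P,\qquad V_iHV_j=0\quad(i,j\in\{1,2\}).$$

Without the nulling constraints, (8) is the concave envelope $\bar R_0$ of $R_0$ on $[0,\infty)$. We label the designs so that $p(V_1)\le p(V_2)$. Then

$$p(V_1)\le P,\qquad\theta\,p(V_2)\le P. \tag{9}$$

**Theorem 2** *Every SI channel satisfies $R_H(P)\le\bar R_0(P)$. If $H$ has rank $r\ge1$, then*

$$\bar R_{\rm ZF}(P)-17\kappa\sqrt P\,e^{-\sqrt r/12}\ \le\ R_\infty(P)\ \le\ \bar R_{\rm ZF}(P). \tag{10}$$

The lower bound uses a band-splitting filter built from Newman's lemma [15]. The lemma states that for $n\ge5$, the polynomial $\nu(x)=\prod_{k=0}^{n-1}(x+e^{-k/\sqrt n})$ satisfies

$$|\nu(-x)/\nu(x)|\le e^{-\sqrt n}\qquad\text{for }e^{-\sqrt n}\le x\le1. \tag{11}$$

*Proof.* *Upper bounds.* The point $(\|T\|_{\rm pw}^2,R_s(T))$ lies in the convex hull of the compact plane curve $\xi\mapsto(p(T(\xi)),\phi(T(\xi)))$. The highest point of the hull with the same first coordinate is a boundary point. It is therefore a mixture of two points of the curve. This gives $R_H\le\bar R_0$. If $T\in\mathcal S_\infty$, the two values of $T$ also satisfy the nulling constraints, so $R_\infty\le\bar R_{\rm ZF}$.

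*Reductions for the lower bound.* By (3), $\bar R_{\rm ZF}(P)\le\kappa\sqrt P$. Since $R_\infty\ge0$, the bound is trivial for $r<36$. For $r\ge36$, put $n=\lfloor r/6\rfloor-1$ and $\delta=e^{-\sqrt n/2}$. Then $n\ge\max\{5,r/9\}$ and $\delta<1/2$. It suffices to approach the value of any feasible $(V_1,V_2,\theta)$ within $17\kappa\sqrt{P\delta}$.

The cases $\theta\in\{0,1\}$ need only a constant response, because $R_\infty\ge R_{\rm ZF}$. Otherwise, let $\mathcal T$ be the sum of the column spaces of $V_1$ and $V_2$. Project both matrices onto the span of the orthogonal projections of $h_A,h_B,h_E$ on $\mathcal T$. This preserves $\phi$ and the nulling constraints, and does not increase $p$. So we may assume that all columns lie in one subspace of dimension at most three.

By (9), $p(V_2-V_1)\le4P/\theta$. If $\theta<\delta$, the constant response $V_1$ loses at most $\theta\kappa\sqrt{4P/\theta}\le2\kappa\sqrt{P\delta}$. Assume from now on that $\delta\le\theta<1$.

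*The filter.* Let

$$f(x)=\frac{\nu(\delta x)^2}{\nu(\delta x)^2+\nu(-\delta x)^2}.$$

On the extended real line, $0\le f\le1$. By (11), $f$ is within $\delta^4$ of the indicator $\chi$ of $\{x>0\}$ whenever $\delta\le|x|\le1/\delta$.

For $\xi=e^{-j\omega}$ and $\alpha=\pi\theta$, substitute

$$x=\frac{\sin((\alpha+\omega)/2)}{\sin((\alpha-\omega)/2)}.$$

This is a Möbius function of $\xi$. It is positive exactly on the arc $|\omega|<\alpha$, so $\langle\chi\rangle=\theta$. The uniform law on the circle becomes the law with density

$$\frac{\sin\alpha}{\pi(x^2+2x\cos\alpha+1)}.$$

This density is at most $4\theta$ for $|x|\le1/2$, and the law is invariant under $x\mapsto1/x$. Hence

$$\langle|f-\chi|^2\rangle\le16\theta\delta+\delta^8\le17\theta\delta. \tag{12}$$

Write $f=q(\xi)/d_0(\xi)$ in lowest terms. Both degrees are at most $2n$, and $d_0$ has no zero on the circle. Reflect the zeros of $d_0$ out of the disc. This gives a polynomial $d$ of degree at most $2n$, with no zero in the closed disc and with $|d|=|d_0|$ on the circle. Define

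$$T=\frac{(d_0-q)V_1+qV_2}{d}.$$

This response is stable and satisfies $T(\xi)HT(\xi')\equiv0$. Moreover, $\hat T$ is a product of two factors. The first is a first-order polynomial matrix with three columns. The second has three rows, with numerators of degree at most $2n+1$ over $d$. Thus $\deg\hat T\le3+3(2n+1)\le r$, and $T\in\mathcal S_\infty$.

*The loss.* On the circle, $T$ equals $V_1+f(V_2-V_1)$ up to a scalar of modulus one, which affects neither $p$ nor $\phi$. By (12), this function is within $\eta=\sqrt{68P\delta}$ of $V_1+\chi(V_2-V_1)$ in $\|\cdot\|_{\rm pw}$. The latter has exactly the power and rate of the given mixture. Scaling $T$ down to meet the power budget moves it by at most another $\eta$. The loss is at most $2\kappa\eta\le17\kappa\sqrt{P\delta}$. ∎

We will use the following *extension* of a network. Add $r$ transmit and $r$ receive antennas, pad $a,b,h_A,h_B,h_E$ with zeros, and let $H$ be the identity between the new antennas and zero elsewhere. Zero padding does not change $R_0$: no node hears the new transmit antennas, and noise forwarded from the new receive antennas can be absorbed into $Q$. Every design on the old antennas satisfies $VH=0$ and $HV=0$. Hence, in the extension,

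$$R_{\rm ZF}=R_0,\qquad\bar R_{\rm ZF}=\bar R_0. \tag{13}$$

**Theorem 3** *For all channels and array sizes,*

$$R_H(P)\le R_0(P)+\frac2e,\qquad R_{\rm ZF}(P)\le R_\infty(P)\le R_{\rm ZF}(P)+\frac2e .$$

*Neither constant can be lowered. For every $\eta>0$, there are a network and a budget $P$ for which one-sided ZF attains $R_0(P)$, yet $R_{\rho H}(P)>R_0(P)+2/e-\eta$ for all large $\rho$.*

*Proof.* By (4) and (9), a mixture in (8) has value at most

$$R_{\rm ZF}(P)+2\theta\log(1/\theta)\le R_{\rm ZF}(P)+2/e .$$

The same argument gives $\bar R_0\le R_0+2/e$. Theorem 2 now yields both upper bounds.

For sharpness, by (10) and (13) with $r$ large, it suffices to find links for which $\bar R_0(P)-R_0(P)$ approaches $2/e$. Take $M=1$, $N=2$, and let $g\to\infty$ in

$$a=b=\sqrt g,\quad h_A=(g,1)^{\mathsf T},\quad h_B=(g,-1)^{\mathsf T},\quad h_E=(g,0)^{\mathsf T},\quad P=\sqrt{2g}.$$

Write $W=(u/g,\,v)^{\mathsf T}$, and put

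$$s_A=|u+v|^2,\quad s_B=|u-v|^2,\quad s_E=|u|^2,\qquad c_i=1+h_i^{\mathsf H}Qh_i,\qquad m_i=\frac{s_i}{c_i+s_i}.$$

Then

$$\phi=\log\frac{(1+gm_A)(1+gm_B)}{1+2gm_E},\qquad p=(2g+1)\Big(\frac{|u|^2}{g^2}+|v|^2\Big)+\operatorname{Tr}Q .$$

*A good mixture.* The design $u=\sqrt g$, $v=0$, $Q=0$ has power at most $3$ and rate $\log(g/2)+o(1)$. The design $u=0$, $Q=0$ with power $e(P-3)$ has rate $\log(g/2)+2+o(1)$. Giving the second design weight $1/e$ shows that

$$\bar R_0(P)\ge\log(g/2)+2/e-o(1).$$

*No good single design.* Let $p\le P$. Then $|v|^2\le(2g)^{-1/2}$. The triangle inequality gives $|\sqrt{c_A}-\sqrt{c_B}|\le2\sqrt P$, so $c_A/c_B$ and $c_B/c_A$ are $O(\sqrt g)$. Also $c_E\le\max\{c_A,c_B\}$, because $h_E=(h_A+h_B)/2$.

Let $m_+$ and $m_-$ be the larger and smaller of $m_A,m_B$. For $u\ne0$, put $t=(1+|v/u|)^2$, so that $s_A,s_B\le ts_E$. Considering the user with the larger $c_i$ gives $m_-\le tm_E$. There are three cases, and all estimates are uniform over feasible designs.

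- If $|u|\le g^{-0.3}$, then $m_+\le(1+o(1))(2g)^{-1/2}$. Hence $\phi\le\log(g/2)+o(1)$.
- If $g^{-0.3}<|u|\le g^{-0.2}$, then $m_+=O(g^{-0.4})$ and $t=O(g^{0.1})$. Hence $\phi\le\log(1+gm_+)+\log t\le0.7\log g+O(1)$.
- If $|u|>g^{-0.2}$, then $t\to1$ and $s_A/s_B\to1$. When $m_+\le1/4$, we get $\phi\le\log(1+g/4)$. Otherwise $m_-=\Omega(g^{-1/2})$, so $gm_E\to\infty$ and

$$\phi\le\log(1+g)+\log\frac{1+tgm_E}{1+2gm_E}=\log(g/2)+o(1).$$

Thus $R_0(P)\le\log(g/2)+o(1)$. ∎

**Remark 2** One-sided ZF has no such guarantee. Take $M=3$, $N=2$, $H=[e_1,e_2]$, $a=b=\sqrt g\,e_1$, $h_A=h_B=\sqrt g\,e_2$ and $h_E=0$, where $e_i$ are coordinate vectors. The constraint $WH=0$ forces zero rate. A multiple of $e_2e_1^{\mathsf T}$ satisfies $WHW=0$ and achieves $2\log g-O(1)$ at fixed $P$.

### 4.1. A Matching Converse in the Loop Rank

Fix the five link vectors and $P$. Let $R^{(r)}(P)$ be the supremum of $R_H(P)$ over all zero-padded arrays and all SI channels of rank at most $r$, of any strength. If $\bar R_0(P)=R_0(P)$, no loop improves on the SI-free relay, by Theorem 2. In every other case, the root-exponential order in (10) is exact.

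**Theorem 4** *Suppose $\bar R_0(P)>R_0(P)$. There is a constant $K$, depending only on the links and $P$, such that for all $r\ge1$,*

$$e^{-K\sqrt r}\ \le\ \bar R_0(P)-R^{(r)}(P)\ \le\ 17\kappa\sqrt P\,e^{-\sqrt r/12}.$$

We show that a nearly optimal relay has a power spectrum close to a nonconstant step function. We then bound its degree from below by a Dirichlet-energy form of Gonchar's condenser method [16].

*Proof.* The upper bound follows from (10) and (13). In the rest of the proof, all constants depend only on the links and $P$.

*Step 1: a supporting line.* The function $R_0$ is bounded and nondecreasing, and it is continuous by (3). Concavity of $\bar R_0$ gives $\lambda\ge0$ such that

$$\ell(s)\triangleq\bar R_0(P)+\lambda(s-P)-R_0(s)\ge0\qquad(s\ge0).$$

We claim that $\lambda>0$. Otherwise $\bar R_0(P)=\sup R_0$. Choose $P'>P$ with $R_0(P')<\sup R_0$. By Markov's inequality, every feasible mixture puts weight at least $1-P/P'$ on powers at most $P'$. This gives $\bar R_0(P)<\sup R_0$, a contradiction.

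Let $T$ be feasible for an SI channel of rank at most $r$, and suppose $R_s(T)\ge\bar R_0(P)-\varepsilon$ with $\varepsilon>0$. Put $s(\xi)=p(T(\xi))$. Since $\phi(T(\xi))\le R_0(s(\xi))$,

$$\langle\ell(s)\rangle+\lambda\big(P-\langle s\rangle\big)\le\varepsilon, \tag{14}$$

and both terms are nonnegative. It suffices to prove $\log^2(1/\varepsilon)=O(r)$ whenever $\varepsilon$ is below a fixed constant.

*Step 2: the spectrum is nearly a step function.* By the Tarski–Seidenberg theorem, $e^{R_0}$ is semialgebraic. A continuous semialgebraic function of one variable has a convergent Puiseux expansion on each side of each point [17]. Hence $\ell$ has such expansions too. None of them vanishes identically, because $e^{\lambda s}$ is not algebraic on any interval. Also, $\ell$ grows linearly at infinity.

So the zero set $Z$ of $\ell$ is finite, each zero has finite order, and $P\notin Z$. If $Z$ were empty, (14) would already bound $\varepsilon$ from below. Otherwise there are $c>0$ and $k\ge1$ with

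$$\ell(s)\ge c\min\{\operatorname{dist}(s,Z),\ \operatorname{dist}(s,Z)^k\}.$$

Put $\delta=\varepsilon^{1/(2k)}$. By (14) and Hölder's inequality, $\langle\operatorname{dist}(s,Z)\rangle=O(\delta^2)$.

For $\zeta\in Z$, let $\mathcal E_\zeta$ be the subset of the circle where $|s-\zeta|\le\delta$, and let $|\mathcal E_\zeta|$ be its normalized measure. For small $\delta$ these sets are disjoint. Markov's inequality and (14) give

$$\sum_\zeta|\mathcal E_\zeta|=1-O(\delta),\qquad\sum_\zeta\zeta\,|\mathcal E_\zeta|=P+O(\delta).$$

Let $\mathcal E=\mathcal E_{\zeta_0}$ be the largest of them. Then $|P-\zeta_0|\le(1-|\mathcal E|)\max Z+O(\delta)$. Since $P\notin Z$, the measure $|\mathcal E|$ stays away from both $0$ and $1$. Thus $2|\mathcal E|(1-|\mathcal E|)\ge\beta$ for a constant $\beta>0$.

*Step 3: an upper bound on energy.* By (5), $T$ is a polynomial matrix over a scalar polynomial, both of degree at most $r$. So $s$ extends from the circle to a rational function of degree at most $2r$.

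Fix $\Delta>0$ such that the points of $Z$ are at least $2\Delta$ apart, and assume $\delta<\Delta$. Let $\psi(w)$ be $\log(\Delta/|w-\zeta_0|)/\log(\Delta/\delta)$ clipped to $[0,1]$. Its Dirichlet energy is $\iint|\nabla\psi|^2=2\pi/\log(\Delta/\delta)$.

The function $\Psi=\psi\circ s$ is Lipschitz on the closed disc. Since $s$ takes each value at most $2r$ times, a change of variables bounds its energy there by $4\pi r/\log(\Delta/\delta)$. By Dirichlet's principle, that energy is at least $2\pi\sum_l|l||\Psi_l|^2$, where $\Psi_l$ are the Fourier coefficients on the circle. Parseval's identity then gives

$$\int_0^\infty\big\langle|\Psi(e^{jt}\xi)-\Psi(\xi)|^2\big\rangle\frac{dt}{t^2}=\pi\sum_l|l||\Psi_l|^2\le\frac{2\pi r}{\log(\Delta/\delta)}. \tag{15}$$

*Step 4: a lower bound on energy.* On the circle, $\Psi$ equals the indicator of $\mathcal E$ outside a set of measure $O(\delta)$. The mean in (15) is therefore at least $\sigma(t)-O(\delta)$, where $\sigma(t)$ is the measure of the symmetric difference of $\mathcal E$ and $e^{jt}\mathcal E$.

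The function $\sigma$ is $2\pi$-periodic with mean $2|\mathcal E|(1-|\mathcal E|)\ge\beta$. It also satisfies $\sigma(nt)\le n\sigma(t)$ for every integer $n\ge1$. Hence

$$\int_{2\pi/n}^{4\pi/n}\sigma(t)\frac{dt}{t^2}\ \ge\ \frac{n}{16\pi^2}\int_{2\pi/n}^{4\pi/n}\sigma(nt)\,dt\ \ge\ \frac{\beta}{8\pi}.$$

Sum over $n=1,2,4,\dots$ up to $2\pi/\delta$. These intervals lie in $[\delta,\infty)$, where the $O(\delta)$ error integrates to $O(1)$. So the left side of (15) is at least $\frac{\beta}{8\pi}\log_2(1/\delta)-O(1)$. It follows that $\log^2(1/\delta)=O(r)$, and hence $\log^2(1/\varepsilon)=O(r)$. ∎

## 5. NUMERICAL EXAMPLES AND CONCLUSIONS

The first example shows that the gain needs neither a large array nor a limit. Let $M=N=1$, $a=b=20$, $h_A=h_B=1$, $|h_E|^2=9/8$ and $P=4/9$. Without SI, put $x=400|W|^2$ and $q=\|V\|^2$. Expanding $\phi$ shows that a positive rate requires

$$x>\frac{2(1+q)}{8+9q}>\frac29 .$$

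Since $p(V)\ge2x$, this is infeasible. Thus $R_0(P)=0$, even with optimal AN.

Now let $H=90$, $W=0.01$ and $Q=0$. The response is $0.01/(1-0.9\xi)$, and the power is $0.0801/0.19<4/9$. Jensen's formula gives

$$\Lambda(c)\triangleq\Big\langle\log\Big(1+\frac{c}{|1-0.9\xi|^2}\Big)\Big\rangle=2\log\frac{\sqrt{0.01+c}+\sqrt{3.61+c}}{2}.$$

Therefore

$$R_A=R_B=\Lambda(0.0401)-\Lambda(0.0001)\approx0.1295,$$

$$R_E=\Lambda(\tfrac98\cdot0.0801)-\Lambda(\tfrac98\cdot0.0001)\approx0.2260 .$$

The loop raises the sum secrecy rate from zero to about $0.033$ nats.

The second example shows that two-way traffic alone can produce a gain. Let $h_E=0$, $M=2$, $N=1$, $h_A=2$ and $h_B=1$, and take $a\perp b$ with $\|a\|^2=2\epsilon$ and $\|b\|^2=\epsilon$. Then

$$R_0(P)=\epsilon\max\Big\{\frac{4P}{1+4P},\frac{2P}{1+P}\Big\}+O(\epsilon^2).$$

The leading term has a convex corner at $P=1/2$. For small $\epsilon$, a strong loop of large rank in the extended network therefore beats the SI-free sum rate there. In contrast, for one-way traffic without Eve,

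$$R_0(P)=\log\Big(1+\frac{\|a\|^2\|h_B\|^2P}{1+\|a\|^2+\|h_B\|^2P}\Big)$$

is concave, so no loop helps with white inputs.

In summary, a memoryless FD relay under strong SI behaves as a filter whose order is limited by the rank of its loop. For the SSRM problem, this memory is worth at most $2/e$ nats, and that value can be approached. The constructions assume an exactly known SI channel and a linear front end. Their sensitivity to estimation error, and the efficient solution of (2) for a given finite $H$, remain open.
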